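# Consistent Query Answering for Composite Primary Keys on Cluster-Acyclic Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Boolean query $Q$, the problem $\mathsf{CERTAINTY}(Q)$ asks whether $Q$ holds in all repairs of a database that may violate its primary keys. Koutris, Ouyang and Wijsen classified this problem for rooted tree queries, by methods that need one-attribute keys. We prove a dichotomy for a larger class, which admits composite keys, cyclic joins, self-joins, constants and unions. Group the variables of a conjunctive query into *clusters* by keeping together the key variables of each atom and, separately, its non-key variables. Each atom links the cluster of its key to the cluster of its non-key part, and the query is *cluster-acyclic* if these links form a forest. We show that for every union $Q$ of cluster-acyclic Boolean conjunctive queries, $\mathsf{CERTAINTY}(Q)$ is in PTIME or coNP-complete, according to a decidable algebraic condition. The algorithm combines a fixpoint computation with finite-domain constraint solving. The hardness proof uses cyclic polymorphisms and a Ramsey construction.

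## 1 Introduction

A database violates a primary key when two facts of one relation have the same key value. A *repair* keeps exactly one fact for each key value. Consistent query answering [2] accepts an answer only if all repairs support it. For a fixed Boolean query $Q$, this gives the following problem.

> **PROBLEM** $\mathsf{CERTAINTY}(Q)$
> **Input:** A database $\mathbf{db}$.
> **Question:** Is $Q$ true in all repairs of $\mathbf{db}$?

For unions of conjunctive queries the problem is in coNP. Research on it has been guided by the conjecture that every conjunctive query yields a problem that is in PTIME or coNP-complete. This holds for queries without self-joins [23]. With self-joins, it holds for queries over a single binary relation [1], path queries [21], two-atom queries [26], and rooted tree queries [22].

Koutris, Ouyang and Wijsen [22] extend their result on trees to Berge-acyclic queries in which each key is a single variable, no two atoms have the same key, and no atom repeats a variable. They identify shared keys and cycles as obstacles, and they point out that their methods depend on keys having one attribute. A join on a composite foreign key is already outside their class.

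We replace these restrictions with a single condition: no cycle of the query may cross an atom from its key to its non-key part. Consider the following queries, where keys are underlined and $c,d$ are constants:

$$q_1=\{L(\underline{o,i},p,s),\ L(\underline{o,j},p',s'),\ P(\underline{p,s},c),\ P(\underline{p',s'},d)\},$$

$$q_2=\{E(\underline{x,y},u),\ E(\underline{y,z},v),\ E(\underline{z,x},w),\ R(\underline u,t),\ R(\underline t,c),\ R(\underline v,d)\}.$$

The clusters of $q_1$ are $\{o,i,j\}$, $\{p,s\}$ and $\{p',s'\}$, and the two $L$-atoms link them into a tree. The triangle in $q_2$ lies inside the cluster $\{x,y,z\}$, and the links again form a tree. Both queries are cluster-acyclic (Definition 3.1). If we identify $s$ with $s'$ in $q_1$, the two links become parallel and the query leaves the class.

**Theorem 1.1.** *For every union $Q$ of cluster-acyclic Boolean conjunctive queries, $\mathsf{CERTAINTY}(Q)$ is in PTIME or coNP-complete. There is an algorithm that, given $Q$, outputs a case that applies.*

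The criterion is stated in Theorem 4.1.

**Corollary 1.1.** *The dichotomy holds for all unions of Boolean conjunctive queries of the following kinds, with self-joins, constants and composite keys allowed:*

1. *Berge-acyclic queries in which no atom has the same variable inside and outside its key, including all rooted tree queries;*
2. *queries, cyclic or not, in which every variable at a non-key position occurs only once;*
3. *queries that satisfy the join conditions of the class $\mathcal C_{\mathrm{forest}}$ of Fuxman and Miller [16].*

The proof develops two ideas of [22]. *Rewinding* becomes a lemma that lets us cut all links and later restore them. What remains after cutting is a problem of colouring tuples while avoiding forbidden patterns. *Frugal repairs* become solutions of that problem that accept as many incoming links as possible.

Theorem 1.1 concerns only the border between PTIME and coNP-completeness. Unlike [22], we do not identify the first-order cases, and we do not test the criterion in polynomial time.

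## 2 Related Work

Fuxman and Miller [16] gave first-order rewritings for $\mathcal C_{\mathrm{forest}}$, whose definition excludes self-joins. Figueira et al. [14] found one fixpoint algorithm for the tractable self-join-free queries and path queries. Hannula [18] studies combined complexity.

Fontaine [15] showed that a dichotomy for unions of conjunctive queries implies the dichotomy for conservative constraint satisfaction problems (CSPs). Lutz and Wolter [24] established further connections with CSPs. We use the CSP dichotomy of Bulatov [10] and Zhuk [29].

Our intermediate problem is a colouring problem with forbidden patterns and prescribed colours. Such problems were studied for vertices by Feder and Vardi [13] and for tuples by Bienvenu et al. [8]. The closest results concern edge colourings of graphs. Barsukov, Mottet and Perinti [5] treat certain families of forbidden odd cycles and cliques, and Barsukov, Feller, Hadek and Perinti [4] treat arbitrary coloured cliques. Both transfer hardness from an associated finite CSP. We need such a transfer for arbitrary patterns and arities, and prove it in Section 7.

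Several tools are borrowed. Maximal types go back to Cherlin, Shelah and Shi [11] and also appear in [5]. The reduction to a CSP over types follows Bodirsky and Mottet [9]. Lemma 7.3 adapts the partite construction of Nešetřil and Rödl [25], iterated as by Hubička and Nešetřil [19]. The six-ary gadget for hypergraph colouring follows Barto et al. [6].

## 3 Preliminaries

**Databases and queries.** Each relation name has a nonempty set of key positions. It is *all-key* if it has no other positions. A *database* is a finite set of facts, and its *elements* are the constants occurring in it. A *block* consists of all its facts with a given relation name and key. A database is *consistent* if no block has two facts. A *repair* selects one fact from each block.

A Boolean conjunctive query $q$ is a finite set of atoms. A *match* of $q$ in $\mathbf{db}$ is a valuation $\theta$ with $\theta(q)\subseteq\mathbf{db}$. A finite union $Q$ of such queries is true if one of them has a match. Throughout, $n\ge2$ bounds the number of atoms in each disjunct of $Q$.

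**Clusters.** For an atom $F$, let $\mathrm{key}(F)$ and $\mathrm{nonkey}(F)$ be the sets of variables at its key and non-key positions.

**Definition 3.1.** The *clusters* of $q$ are the classes of the finest partition of its variables in which each set $\mathrm{key}(F)$ and each set $\mathrm{nonkey}(F)$ lies within one class. For every atom with both sets nonempty, draw an edge between their clusters. The query is *cluster-acyclic* if the resulting multigraph is a forest. Loops and parallel edges count as cycles.

We use this condition only through the next lemma.

**Lemma 3.1.** *Let $q$ be cluster-acyclic and $E\subseteq q$. One can assign integer levels to the atoms and variables of $q$ so that, in an atom $F$ of level $\ell$, the key variables have level $\ell$, and the non-key variables have level $\ell+1$ if $F\in E$ and level $\ell$ otherwise.*

*Proof.* Fix the level of one cluster in each tree and propagate along the edges. Give each variable the level of its cluster, and each atom the level that its variables dictate, if any. ∎

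*Proof of Corollary 1.1 from Theorem 1.1.* In case 1, a cycle through the edge of $F$ would give a path from $\mathrm{key}(F)$ to $\mathrm{nonkey}(F)$ that avoids $F$. This path closes a cycle in the variable–atom incidence graph, which Berge-acyclicity forbids. In case 2, every edge ends in a leaf. In case 3, a non-key variable of $F$ occurs elsewhere only in keys whose variables all belong to $\mathrm{nonkey}(F)$, and these joins have no directed cycle. Direct the edges from key to non-key. Then each cluster has at most one incoming edge and there is no directed cycle, so the multigraph is a forest. ∎

**Types.** For a database $M$ and a finite set $S$ of constants, let $\mathrm{tp}(M,S)$ be the set of conjunctive queries that are true in $M$, have at most $n$ atoms, and use constants only from $S$. It is finite up to renaming variables. Keeping one match per query gives a *small witness*: a subset of $M$ with the same type and of computably bounded size.

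**Lemma 3.2 (Replacement).** *Suppose that $M$ and $N$ share only elements of $S$, and that $\mathrm{tp}(N,S)\subseteq\mathrm{tp}(N',S)$. Let $q$ have at most $n$ atoms and mention no element of $N$ outside $S$. If $q$ is true in $M\cup N$, then it is true in $M\cup N'$.*

*Proof.* Take the facts of $N$ used by a match, and read their elements outside $S$ as variables. This query belongs to $\mathrm{tp}(N,S)$, so it has a match in $N'$. That match moves no element of $M$ and no constant of $q$. Compose the two matches. ∎

**Polymorphisms.** A *template* is a finite multi-sorted relational structure with nonempty sorts in which every singleton is a relation. A $k$-ary *polymorphism* consists of a $k$-ary operation on each sort, such that these operations jointly preserve all relations. Polymorphisms are therefore idempotent. A polymorphism is *Siggers* if it satisfies $f(a,r,e,a)=f(r,a,r,e)$, and *cyclic* if it is invariant under rotation of its arguments.

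**Theorem 3.1.** *Let $D$ be a template.*

1. *If $D$ has a Siggers polymorphism, then $\mathrm{CSP}(D)$ is in PTIME [10, 29], and $D$ has cyclic polymorphisms of all sufficiently large prime arities [7].*
2. *Otherwise there is a map $\xi$ that assigns to each polymorphism one of its argument positions, assigns to each projection its own position, and satisfies $\xi(f(g_1,\dots,g_k))=\xi(g_{\xi(f)})$ [20, 27, 28].*

The multi-sorted statement follows from the one-sorted one by taking the product of the sorts and adding the kernels of the projections as relations.

**Theorem 3.2 ([12]).** *For every $c\ge2$, it is NP-hard to distinguish 2-colourable 3-uniform hypergraphs from those that are not $c$-colourable. Here a colouring must leave no edge monochromatic.*

## 4 The Complexity Classification

Fix a union $Q$ of cluster-acyclic queries.

### 4.1 Bases

We first set aside the blocks whose keys consist of distinguished constants. For a finite set $K$ of constants, a fact is *$K$-local* if its key contains a constant outside $K$. A database is $K$-local if all its facts are.

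**Definition 4.1.** A *base* is a pair $(K,\Omega)$ such that:

- $K$ is a finite set containing the constants of $Q$;
- $\Omega$ is a consistent database that falsifies $Q$;
- if $\Delta$ is consistent and $K$-local, shares only elements of $K$ with $\Omega$, and $\Omega\cup\Delta$ falsifies $Q$, then $\mathrm{tp}(\Omega\cup\Delta,K)=\mathrm{tp}(\Omega,K)$.

Let $\mathsf{CERTAINTY}(Q,K,\Omega)$ be the restriction of $\mathsf{CERTAINTY}(Q)$ to inputs $\Omega\cup\mathbf{db}$, where $\mathbf{db}$ is $K$-local and shares only elements of $K$ with $\Omega$.

**Proposition 4.1.** *One can compute a finite set $\mathcal B(Q)$ of bases such that $\mathsf{CERTAINTY}(Q)$ is in PTIME whenever $\mathsf{CERTAINTY}(Q,K,\Omega)$ is in PTIME for all $(K,\Omega)\in\mathcal B(Q)$.*

The proof is in Appendix A.

Now fix a base. All other databases avoid the elements of $\Omega$ outside $K$. Homomorphisms fix $K$, a *copy* replaces the constants outside $K$ by fresh ones, and *disjoint* means sharing only elements of $K$.

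A database $M$ is *safe* if it is consistent and $K$-local and $\Omega\cup M$ falsifies $Q$. The union of disjoint safe databases $M_1,M_2$ is safe, because Definition 4.1 and Lemma 3.2 allow us to replace $\Omega\cup M_1$ by $\Omega$.

### 4.2 Colours and hooks

Let $R$ be a relation name that is not all-key.

- A *source* for $R$ is a pair $(C,\vec a)$, where $\vec a$ is a key value for $R$ not contained in $K$, and $C$ is consistent, $K$-local, and has no $R$-fact with key $\vec a$.
- A *target* for $R$ is a pair $(N,\vec b)$, where $N$ is safe and $\vec b$ is a tuple for the non-key positions of $R$.

Their composition $(C,\vec a)\circ(N,\vec b)$ consists of disjoint copies of the two pairs and the fact $R(\underline{\vec a},\vec b)$ joining them. A target $\gamma$ *tolerates* a source $\eta$ if $\eta\circ\gamma$ is safe.

Two sources, or two targets, are *equivalent* if, after a renaming that fixes $K$, they have the same tuple and the same type over that tuple and $K$. By Lemma 3.2, tolerance depends only on equivalence classes. Using small witnesses, compute one representative of each of the finitely many classes. From now on $\eta$ and $\gamma$ range over these representatives.

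A *derived database* $M$ contains facts of three kinds:

- facts of all-key relations;
- *colours* $R_\gamma(\vec a)$, which stand for a copy of the target $\gamma$ and an $R$-fact from the key $\vec a$ to the tuple of that copy;
- *hooks* $H_\eta(\vec b)$, which stand for a copy of the source $\eta$ for $R$ and an $R$-fact from the key of that copy to $\vec b$.

The *expansion* $M^*$ replaces each colour and hook by what it stands for. We call $M$ *admissible* if no key of a relation has two colours, only hooks have all their arguments in $K$, and $\Omega\cup M^*$ falsifies $Q$. In that case $M^*$ is safe.

Admissibility has the following properties.

- **(A1)** The empty database is admissible, and so is a disjoint union of admissible databases.
- **(A2)** A derived database with a homomorphism to an admissible one is admissible, since homomorphisms extend to expansions.
- **(A3)** A derived database is admissible if all its subsets of at most $n$ facts are, since a match uses the expansions of at most $n$ facts.

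By (A2) and (A3), inadmissibility is expressed by a union of conjunctive queries with at most $n$ atoms each and constants in $K$. Thus Lemma 3.2 applies to it.

A *clause* is an all-key fact, a nonempty *list* $R_{\gamma_1}(\vec a)\lor\dots\lor R_{\gamma_k}(\vec a)$, or a disjunction $H_\eta(\vec b_1)\lor H_\eta(\vec b_2)\lor H_\eta(\vec b_3)$. In particular, every derived fact is a clause. A *model* of a set of clauses is an admissible database containing a disjunct of each.

> **PROBLEM** $\mathsf{MODEL}(K,\Omega)$
> **Input:** A finite set $I$ of clauses.
> **Question:** Does $I$ have a model?

### 4.3 The template

Let $s$ be $\max(n,3)$ times the largest arity in the schema. Any clause, and any $n$ facts, involve at most $s$ constants.

For a finite set $S$ disjoint from $K$, an *$S$-type* is a set $\mathrm{tp}(M,K\cup S)$ with $M$ admissible, and we say that $M$ *realizes* it. It is *maximal* if no $S$-type properly contains it. We write $t|S'$ for the restriction of $t$ to $S'\subseteq S$.

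**Lemma 4.1.**

1. *Restrictions of maximal types are maximal, and there is exactly one maximal $\emptyset$-type.*
2. *Maximal types on $S_1$ and $S_2$ that agree on $S_1\cap S_2$ are restrictions of one maximal type on $S_1\cup S_2$.*
3. *Let $\kappa:S\to S'$ be onto and let $t'$ be a maximal $S'$-type. Some maximal $S$-type agrees with $t'$, through $\kappa$, on every set on which $\kappa$ is injective.*
4. *Let $t_j$ be finitely many maximal types on sets $S_j\subseteq V$, realized by databases $M_j$ whose elements outside $K\cup S_j$ are fresh. Suppose that every $W\subseteq V$ with $|W|\le s$ has a maximal type agreeing with each $t_j$ on $W\cap S_j$. Then $\bigcup_jM_j$ is admissible.*

*Proof.* (1) Let $M$ realize a maximal $S$-type $t$, and let $N$ realize an $S'$-type $t'\supseteq t|S'$, with fresh elements outside $K\cup S'$. By Lemma 3.2, replacing $M$ by $N$, the union $M\cup N$ is admissible. Its $S$-type contains $t$ and so equals $t$. Hence $t'=t|S'$. Uniqueness follows from (A1).

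(2) Take realizations with fresh elements outside $K\cup S_1$ and $K\cup S_2$, respectively. Their union is admissible by Lemma 3.2. Any maximal type containing its type has the required restrictions.

(3) Let $M'$ realize $t'$, with fresh elements outside $K\cup S'$. Extend $\kappa$ by the identity to $K$ and these fresh elements, and let $M$ consist of all facts that $\kappa$ sends into $M'$. It is admissible by (A2). If $\kappa$ is injective on $U$, then $M$ contains a renaming of $M'$ in which $U$ replaces $\kappa(U)$. So any maximal type containing the $S$-type of $M$ works.

(4) Take at most $n$ facts of the union, and let $W$ be their elements in $V$. Let $M$ realize the given $W$-type. The chosen facts from $M_j$, with fresh elements read as variables, form a query in $t_j|(W\cap S_j)$. They therefore map into $M$ with $W$ fixed. These maps combine into one homomorphism. Apply (A2) and (A3). ∎

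**Definition 4.2.** The template $T(K,\Omega)$ has sorts $T_0,\dots,T_s$, where $T_k$ is the set of maximal types on $[k]=\{1,\dots,k\}$, regarded as new constants. Its relations are:

- the graph of the restriction map $T_k\to T_j$ along each increasing injection $[j]\to[k]$;
- for each clause over $K\cup[k]$, the set of types in $T_k$ that contain one of its disjuncts;
- all singletons.

Small witnesses make this template computable.

**Theorem 4.1 (Dichotomy Theorem).** *Let $Q$ be a union of cluster-acyclic Boolean conjunctive queries that is true in some consistent database.*

- *If $T(K,\Omega)$ has a Siggers polymorphism for every $(K,\Omega)\in\mathcal B(Q)$, then $\mathsf{CERTAINTY}(Q)$ is in PTIME.*
- *Otherwise $\mathsf{CERTAINTY}(Q)$ is coNP-complete.*

Theorem 1.1 follows. The criterion can be checked by exhaustive search. If $Q$ is true in no consistent database, then every input is a "no"-instance, and this case is recognized by inspecting databases with at most $n$ facts.

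**Example 4.1.** PTIME cannot be replaced by least fixed point logic, which suffices for rooted trees [22]. In the spirit of [15], take the union of the queries

$$\{E_b(\underline{x,y,z}),\ V(\underline x,c_1),\ V(\underline y,c_2),\ V(\underline z,c_3)\}$$

over all bits with $c_1+c_2+c_3\not\equiv b\pmod 2$. Read the $E_b$-facts as linear equations, and drop those with an unknown whose $V$-block is missing or offers a value other than a bit. A falsifying repair exists exactly when the remaining system has a solution within the offered values. Gaussian elimination decides this, but fixed point logic does not, even with counting [3].

Section 5 relates repairs to admissible databases. Sections 6 and 7 prove the two parts of Theorem 4.1.

## 5 Rewiring

A colour sends a key to a private copy of a target. The next lemma says when the key can instead be sent to a tuple of the database itself. The proof repeats the database along a chain, much as rewinding in [21, 22] repeats part of a query.

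**Lemma 5.1 (Rewiring Lemma).** *Let $(C,\vec a)$ be a source for $R$ that is equivalent to $\eta$. If $C$ is safe and contains an expansion of $H_\eta(\vec b)$, then $C\cup\{R(\underline{\vec a},\vec b)\}$ is safe.*

*Proof.* A *chain* consists of disjoint copies $C_1,\dots,C_k$ of $C$, with copies $\vec a_\ell,\vec b_\ell$ of the two tuples, and the facts $R(\underline{\vec a_\ell},\vec b_{\ell+1})$ for $\ell<k$.

Every chain is safe, by induction on $k$. For $k=1$ this is the hypothesis. For $k>1$, Lemma 3.2 lets us replace $(C_1,\vec a_1)$ by a copy of $\eta$. That copy and its outgoing fact map onto the expansion of $H_\eta(\vec b_2)$ inside $C_2$. So the result maps homomorphically to a shorter chain.

Suppose that a disjunct $q$ has a match $\theta$ in $\Omega\cup C\cup\{R(\underline{\vec a},\vec b)\}$. Apply Lemma 3.1 to the set of atoms sent to $R(\underline{\vec a},\vec b)$, and shift the levels into $\{1,\dots,k-1\}$ for a large $k$. Send each variable $v$ of level $\ell$ to the copy of $\theta(v)$ in $C_\ell$, leaving the elements of $K$ and $\Omega$ unchanged.

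Atoms sent into $\Omega$ keep their images. An atom of level $\ell$ sent into $C$ now goes into $C_\ell$. Any other atom of level $\ell$ goes to $R(\underline{\vec a_\ell},\vec b_{\ell+1})$. This contradicts the safety of the chain. ∎

**Definition 5.1.** A *certificate* for a $K$-local database $\mathbf{db}$ is an admissible $M$ that contains the all-key facts of $\mathbf{db}$ and satisfies the following. For every other block there are a fact $R(\underline{\vec a},\vec b)$ in the block and a colour $R_\gamma(\vec a)\in M$ such that $H_\eta(\vec b)\in M$ for all $\eta$ tolerated by $\gamma$.

A hook $H_\eta(\vec b)$ is *relevant* if $\eta$ is a source for $R$ and $\vec b$ is the non-key part of an $R$-fact of $\mathbf{db}$.

**Lemma 5.2.** *A $K$-local database has a safe repair if and only if it has a certificate.*

*Proof.* ($\Rightarrow$) Let $\mathbf r$ be a safe repair. Choose a maximal set $\Lambda$ of relevant hooks such that $\mathbf r^+=\mathbf r\cup\Lambda^*$ is safe. Let $M$ consist of $\Lambda$, the all-key facts of $\mathbf r$, and, for each other fact $R(\underline{\vec a},\vec b)\in\mathbf r$, the colour $R_\gamma(\vec a)$ with $\gamma$ equivalent to $(\mathbf r^+,\vec b)$.

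In $M^*$, replace each copy of such a $\gamma$ by a copy of $(\mathbf r^+,\vec b)$. The result maps homomorphically to $\mathbf r^+$, so $M$ is admissible by Lemma 3.2. If $\gamma$ tolerates $\eta$, then $\eta\circ(\mathbf r^+,\vec b)$ is safe, and maximality gives $H_\eta(\vec b)\in\Lambda$.

($\Leftarrow$) Let $M$ be a certificate. Start from $M^*$ and process the blocks that are not all-key one at a time. Let $R(\underline{\vec a},\vec b)$ and $\gamma$ be the choices for the current block. Remove the expansion of $R_\gamma(\vec a)$ and call the rest $C$.

Then $(C,\vec a)$ is a source, equivalent to some $\eta$. Since the database was safe before the removal, $\gamma$ tolerates $\eta$. Hence $H_\eta(\vec b)\in M$. Its expansion is in $C$, because we never remove expansions of hooks. By Lemma 5.1 we may add $R(\underline{\vec a},\vec b)$ and remain safe. The final database contains a repair. ∎

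## 6 Complexity Upper Bounds

In this section $T=T(K,\Omega)$ has a Siggers polymorphism.

**Lemma 6.1.** *$\mathsf{MODEL}(K,\Omega)$ is in PTIME.*

*Proof.* Let $V$ be an ordered set of constants outside $K$ that includes all such constants of $I$. Build an instance of $\mathrm{CSP}(T)$ with a variable of sort $T_{|W|}$ for each $W\subseteq V$ with $|W|\le s$. Require that the values commute with restriction and satisfy the clauses of $I$.

Given a model, extend its $V$-type to a maximal type and restrict that type to each $W$. This is a solution. Conversely, given a solution, collect all facts belonging to its types. They satisfy the clauses. Any $n$ of them belong to the type of a single $W$, so they form a model by (A3). Now apply Theorem 3.1. ∎

The next lemma plays the role of the frugal repairs of [22].

**Lemma 6.2 (Frugal models).** *Let $\Lambda$ be a finite set of hooks. If $I$ has a model, and $I\cup\{h\}$ has a model for every $h\in\Lambda$, then $I\cup\Lambda$ has a model.*

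*Proof.* Let $f$ be a cyclic polymorphism of arity $p\ge2$. Let $h$ be a hook whose constants outside $K$ are $1,\dots,k$, and let $\vec t\in T_k^p$. We claim that if $h$ belongs to $\lceil p/3\rceil$ consecutive entries of $\vec t$, then $h\in f(\vec t)$.

Choose three rotations of $\vec t$ such that, at each position, one of them contains $h$. By Lemma 4.1, the three entries at position $j$ are the restrictions of some $u_j\in T_{3k}$ to three consecutive intervals of length $k$. Each $u_j$ satisfies the clause formed by the three copies of $h$ on these intervals. Therefore $f(\vec u)$ does too. Since $f$ is cyclic, all three restrictions of $f(\vec u)$ equal $f(\vec t)$. This proves the claim.

Build the CSP instance for $I$ as in Lemma 6.1, including in $V$ the constants of $\Lambda$ outside $K$. Given two solutions, apply $f$ to $\lceil p/2\rceil$ copies of the first followed by $\lfloor p/2\rfloor$ copies of the second. As $\lfloor p/2\rfloor\ge\lceil p/3\rceil$, the resulting solution contains all hooks of both. Merge in this way the solutions for the individual hooks of $\Lambda$. ∎

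Let $\mathbf{db}$ be $K$-local and let $\Lambda$ be a set of hooks. The clause set $I(\Lambda)$ contains the all-key facts of $\mathbf{db}$ and one list for every other block. This list contains $R_\gamma(\vec a)$ if the block has a fact $R(\underline{\vec a},\vec b)$ such that $H_\eta(\vec b)\in\Lambda$ for all $\eta$ tolerated by $\gamma$. If a list is empty, $I(\Lambda)$ has no model.

> **Initialization Step:** Let $\Lambda$ be the set of all relevant hooks.
>
> **Iterative Rule:** If $I(\Lambda)$ has no model, answer "yes". Otherwise delete from $\Lambda$ every $h$ for which $I(\Lambda)\cup\{h\}$ has no model. If nothing was deleted, answer "no". Otherwise repeat.

**Proposition 6.1.** *If $T(K,\Omega)$ has a Siggers polymorphism, this algorithm decides $\mathsf{CERTAINTY}(Q,K,\Omega)$ in polynomial time.*

*Proof.* There are linearly many relevant hooks, so Lemma 6.1 gives the time bound.

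Suppose that $\mathbf{db}$ has a certificate $M$. As long as $\Lambda$ contains the relevant hooks of $M$, the database $M$ is a model of $I(\Lambda)$, and none of those hooks is deleted. So the algorithm answers "no".

Conversely, if it answers "no", then $I(\Lambda)\cup\Lambda$ has a model by Lemma 6.2. That model is a certificate. Lemma 5.2 completes the proof. ∎

Propositions 4.1 and 6.1 give the first part of Theorem 4.1.

## 7 Complexity Lower Bounds

We first return from clauses to databases.

**Lemma 7.1.** *If $Q$ is true in some consistent database, then $\mathsf{MODEL}(K,\Omega)$ reduces in polynomial time to the complement of $\mathsf{CERTAINTY}(Q)$.*

*Proof.* Intersect all lists for the same relation and key. If an intersection is empty, or a list or all-key clause has all its arguments in $K$, there is no model, and we output a fixed "yes"-instance. Otherwise output the union of:

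- $\Omega$ and the all-key clauses;
- the expansions of all colours in the intersected lists;
- for each clause $H_\eta(\vec b_1)\lor H_\eta(\vec b_2)\lor H_\eta(\vec b_3)$, one copy $(C,\vec a)$ of $\eta$ and the facts $R(\underline{\vec a},\vec b_j)$ for $j=1,2,3$.

The repairs arise by choosing one disjunct of each clause. Let $M$ be the set of chosen facts. The corresponding repair consists of $\Omega$, $M^*$, possibly further expansions of hooks of $M$, and the targets of the colours not chosen. The further expansions map homomorphically into $M^*$. The unused targets are safe and disjoint from the rest. So the repair falsifies $Q$ exactly when $M$ is admissible. ∎

For the rest of the section, $T=T(K,\Omega)$ has no Siggers polymorphism. We show that $\mathsf{MODEL}(K,\Omega)$ is NP-hard.

Hardness of $\mathrm{CSP}(T)$ does not suffice by itself. A CSP instance may have several variables with the same restrictions, whereas a tuple of constants has only one type. We will first freeze as many constants as possible, and then separate the remaining variables by a Ramsey construction.

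### 7.1 Freezing constants

Let $A\subseteq[m]$ and let $\tau$ be a maximal $A$-type. The template $D(A,\tau)$ has a sort for every $S\subseteq[m]\setminus A$, consisting of the maximal $(A\cup S)$-types that restrict to $\tau$.

A *requirement* on sort $S$ is either a clause over $K\cup A\cup S$, or a *pin*, which prescribes a maximal type on a subset of $A\cup S$. The relations of $D(A,\tau)$ are the graphs of the restriction maps and, for each requirement, the set of types that meet it.

For large $m$, the template with $A=\emptyset$ has no Siggers polymorphism. Suppose it had one. Colour each $S\subseteq[m]$ with $|S|\le s$ by the operation on sort $S$, read as an operation on $T_{|S|}$. Ramsey's theorem gives an $s$-element set on whose subsets the colour depends only on size. These colours form a Siggers polymorphism of $T$, a contradiction.

Fix such an $m$. Choose $D=D(A,\tau)$ without a Siggers polymorphism and with $|A|$ as large as possible. Put $J=[m]\setminus A$. This set is nonempty, since otherwise $D$ would have a single element. Let $\xi$ be the map of Theorem 3.1 for $D$.

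**Lemma 7.2.** *Let $i\in J$. If binary polymorphisms $g,g'$ of $D$ agree on all sorts that omit $i$, then $\xi(g)=\xi(g')$.*

*Proof.* By the choice of $A$, there is a prime $p$ such that every $D(A\cup\{i\},\tau')$ has a cyclic polymorphism $f_{\tau'}$ of arity $p$.

Define a partial operation $\mu$ on each sort $S$ of $D$. It applies to types $t_0,\dots,t_{p-1}$ with the same restriction to $(A\cup S)\setminus\{i\}$. If $i\notin S$, it returns their common value. If $i\in S$, put $\tau_j=t_j|(A\cup\{i\})$, and distinguish two cases.

- If all $\tau_j$ equal $\tau'$, return $f_{\tau'}(t_0,\dots,t_{p-1})$.
- Otherwise return $t_j$, where $j$ starts the lexicographically least rotation of $(\tau_0,\dots,\tau_{p-1})$ under a fixed order on types. As $p$ is prime, $j$ is unique.

The operation $\mu$ is cyclic and preserves requirements. It commutes with restriction to a sort containing $i$, because the same case applies on both sorts. It commutes with restriction to a sort omitting $i$, because it preserves pins.

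Hence, if $p$ polymorphisms agree on the sorts omitting $i$, applying $\mu$ to them pointwise gives a polymorphism that agrees with them on those sorts. The same holds for cyclic operations $\mu_r$ of arity $p^r$, defined as follows. Let $\mu_0$ be the identity. To obtain $\mu_{r+1}$, apply $\mu_r$ to each residue class of argument positions modulo $p$, and apply $\mu$ to the results.

Suppose that $\xi$ selects the first argument of $g$ and the second argument of $g'$. For $0\le j<p$, define

$$h_j(x_0,\dots,x_{p-1})=g_0(x_0,g_1(x_1,\dots,g_{p-2}(x_{p-2},x_{p-1})\dots)),$$

where $g_k=g'$ for $k<j$ and $g_k=g$ for $k\ge j$. Then $\xi(h_j)=j$, and all $h_j$ agree on the sorts omitting $i$.

Let $\mathcal C$ be the finite set of $p$-ary polymorphisms that agree with $h_0$ on those sorts. Put

$$\alpha(h)=h(h_1,\dots,h_{p-1},h_0).$$

By idempotence, $\alpha$ maps $\mathcal C$ to itself. Also $\xi(\alpha(h))\equiv\xi(h)+1\pmod p$. Since $\alpha$ only substitutes into the arguments, it commutes with the pointwise application of $\mu_r$.

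Choose $h\in\mathcal C$ that is periodic under $\alpha$, with period $p^re$ where $p\nmid e$. Let $\beta=\alpha^e$ and

$$h'=\mu_r(h,\beta h,\dots,\beta^{p^r-1}h)\in\mathcal C.$$

Cyclicity gives $\beta h'=h'$. Thus $\xi(h')\equiv\xi(h')+e\pmod p$, a contradiction. ∎

### 7.2 Complexes

A *complex* $X$ has a finite set of *cells* of each sort $S\subseteq J$, with exactly one cell of sort $\emptyset$. A cell $x$ of sort $S$ has a *face* $x|S'$ of each sort $S'\subseteq S$, with $x|S=x$ and $(x|S')|S''=x|S''$. The *vertices* are the cells of one-element sorts. We write $X[W]$ for the subcomplex of cells whose vertices lie in $W$. A *morphism* preserves sorts and faces.

The template $D$ is a complex under restriction, and so are its powers $D^k$. A *typing* of $X$ is a morphism $X\to D$.

A complex is *simplicial* if each cell is determined by its vertices. We then identify a cell $y$ with its vertex set, and read the type assigned to it as a type on $A\cup y$.

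**Lemma 7.3 (Lifting Lemma).** *For every complex $X$ there are a simplicial complex $Y$ and a morphism $\pi:Y\to X$ with the following properties.*

1. *For every typing $\sigma$ of $Y$ there is a typing $\sigma'$ of $X$ such that each cell $x$ has a preimage $y$ with $\sigma(y)=\sigma'(x)$.*
2. *For every set $W$ of at most $s$ vertices of $Y$ and every typing $\rho$ of $X[\pi W]$, some maximal $(A\cup W)$-type restricts to $\rho(\pi y)$ on each cell $y\subseteq W$.*

The proof is in Appendix B.

### 7.3 The reduction

Attach to each cell of $D^k$ all requirements met by every one of its $k$ entries. The typings of $D^k$ that meet these requirements are exactly the $k$-ary polymorphisms of $D$.

**Wires.** Let $i_1,\dots,i_L$ run through $J$ in a fixed order, $s$ times. A *wire* consists of copies $B_0,\dots,B_L$ of $D^2$, where corresponding cells of $B_{\ell-1}$ and $B_\ell$ are identified whenever their sort omits $i_\ell$.

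The *age* of a vertex of sort $\{i\}$ in $B_\ell$ is the number of occurrences of $i$ in $i_1,\dots,i_\ell$. Ages within a cell differ by at most one. The cells of $B_0$ are those with all ages $0$, and the cells of $B_L$ are those with all ages $s$.

**The gadget.** Index the coordinates of $D^6$ by the six nonconstant triples $w\in\{0,1\}^3$. Form $X$ from $D^6$ and three wires. For $j=1,2,3$, identify each cell $(t_0,t_1)$ of $B_0$ in wire $j$ with the cell $(t_{w_j})_w$ of $D^6$. Then identify the three copies of $B_L$. Identified cells have the same requirements. All vertices of $D^6$ get age $0$.

**Lemma 7.4.** *No typing of $X$ meets all requirements.*

*Proof.* Such a typing gives a six-ary polymorphism $f$ and a binary polymorphism on each $B_\ell$ of each wire. Let $w=\xi(f)$, and number the arguments of binary operations by $0$ and $1$. On $B_0$ of wire $j$, the value of $\xi$ is $w_j$. By Lemma 7.2 it does not change along the wire. The wires share $B_L$, so $w_1=w_2=w_3$. But $w$ is nonconstant. ∎

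**Proposition 7.1.** *If $T(K,\Omega)$ has no Siggers polymorphism, then $\mathsf{MODEL}(K,\Omega)$ is NP-hard.*

*Proof.* Take $\pi:Y\to X$ from Lemma 7.3. Cells of $Y$ inherit their requirements, and vertices their ages, from $X$. Let $O$ be the set of vertices of $Y$ of age $s$, and let $c\ge2$ bound the number of typings of $Y[O]$. All these objects are fixed.

Given a 3-uniform hypergraph, order each edge and build a simplicial complex $Z$ as follows.

- For each node $u$, take a copy of $Y[O]$.
- For each edge $e=(u_1,u_2,u_3)$, take fresh copies of the vertices outside $O$. For each cell $y\not\subseteq O$, create a cell $y^e$ using these copies. If $y$ meets $O$, then $\pi y$ lies in a unique wire $j$, and we take the remaining vertices of $y^e$ from the copy for $u_j$.

There is a natural morphism $Z\to Y$, through which the cells of $Z$ inherit requirements.

The clause set $I$ uses $A$ and the vertices of $Z$ as constants. It contains each clause required by a cell. For each required pin, it contains the facts of a fresh small witness for the prescribed type. This takes polynomial time. By Theorem 3.2, the following two claims suffice.

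*If $I$ has a model, the hypergraph is $c$-colourable.* Extend the type of the model on $A$ and the vertices of $Z$ to a maximal type. Its restrictions satisfy all required clauses. They also satisfy all pins, since the prescribed types are maximal and the model contains their witnesses. In particular they extend $\tau$, which is pinned by the empty cell. So they form a typing of $Z$ that meets all requirements.

Colour each node by the typing on its copy of $Y[O]$. If an edge $e$ were monochromatic, that colour and the types of the cells $y^e$ would form a typing of $Y$ meeting all requirements. Lemma 7.3(1) would then contradict Lemma 7.4.

*If the hypergraph has a 2-colouring $b$, then $I$ has a model.* Give each cell of $Z$ one entry of its image in $X$:

- a cell in the copy for node $u$ gets entry $b(u)$;
- a cell $y^e$ over wire $j$ gets entry $b(u_j)$;
- a cell $y^e$ over $D^6$ gets the entry indexed by $(b(u_1),b(u_2),b(u_3))$.

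These rules agree where they overlap, and they define a typing that meets all requirements. Take fresh witnesses for the types of all cells, together with the witnesses already in $I$. Their union satisfies every clause of $I$.

By Lemma 4.1(4), it remains to show that for each set $W$ of at most $s$ vertices, some maximal $(A\cup W)$-type extends the types of all cells inside $W$. By Lemma 4.1(2), we may assume that these cells connect $W$. There are two cases.

If $W$ has no vertex of age $s$, it lies among the fresh vertices of one edge. The types inside $W$ then come from a single typing of the part of $X$ with ages below $s$.

If $W$ has a vertex of age $s$, belonging to node $u$, then all its vertices have age at least $1$. Each vertex of positive age belongs either to a node or to a wire leading to a node, and two such vertices in one cell have the same node. So every cell inside $W$ gets entry $b(u)$. This is again a single typing, of the part of $X$ with positive ages.

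In both cases, apply Lemma 7.3(2) to the image of $W$ in $Y$, and pull the resulting type back by Lemma 4.1(3). ∎

Lemma 7.1 and Proposition 7.1 give the second part of Theorem 4.1.

## 8 Conclusion

For unions of cluster-acyclic queries, consistent query answering under primary keys is in PTIME or coNP-complete, and the border is decidable. The result allows composite keys, shared keys and constants in keys, all of which [22] leaves aside, as well as arbitrary cycles within a cluster.

Our proof does not cover a foreign key that mixes key and non-key attributes, as in $\{R(\underline{x,y},z),S(\underline{x,z},w)\}$, or a cycle such as $\{R(\underline x,y),R(\underline y,x)\}$. Lemma 3.1 fails for these queries. Within the class, we leave open the first-order boundary and the complexity of testing the criterion.

## References

1. F. Afrati, P. Kolaitis, A. Vasilakopoulos. Consistent answers of conjunctive queries on graphs. arXiv:1503.00650, 2015.
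2. M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. *PODS*, 1999.
3. A. Atserias, A. Bulatov, A. Dawar. Affine systems of equations and counting infinitary logic. *Theor. Comput. Sci.*, 2009.
4. A. Barsukov, R. Feller, M. Hadek, D. Perinti. Cut-homotopies and the complexity of edge-coloring problems. arXiv:2607.09631, 2026.
5. A. Barsukov, A. Mottet, D. Perinti. Edge-coloring problems with forbidden patterns and planted colors. arXiv:2507.19000, 2025.
6. L. Barto, J. Bulín, A. Krokhin, J. Opršal. Algebraic approach to promise constraint satisfaction. *J. ACM*, 2021.
7. L. Barto, M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Log. Methods Comput. Sci.*, 2012.
8. M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Trans. Database Syst.*, 2014.
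9. M. Bodirsky, A. Mottet. A dichotomy for first-order reducts of unary structures. *Log. Methods Comput. Sci.*, 2018.
10. A. Bulatov. A dichotomy theorem for nonuniform CSPs. *FOCS*, 2017.
11. G. Cherlin, S. Shelah, N. Shi. Universal graphs with forbidden subgraphs and algebraic closure. *Adv. Appl. Math.*, 1999.
12. I. Dinur, O. Regev, C. Smyth. The hardness of 3-uniform hypergraph coloring. *Combinatorica*, 2005.
13. T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.*, 1998.
14. D. Figueira, A. Padmanabha, L. Segoufin, C. Sirangelo. A simple algorithm for consistent query answering under primary keys. *ICDT*, 2023.
15. G. Fontaine. Why is it hard to obtain a dichotomy for consistent query answering? *ACM Trans. Comput. Log.*, 2015.
16. A. Fuxman, R. Miller. First-order query rewriting for inconsistent databases. *J. Comput. Syst. Sci.*, 2007.
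17. A. Hales, R. Jewett. Regularity and positional games. *Trans. Amer. Math. Soc.*, 1963.
18. M. Hannula. Getting to the root: A combined complexity perspective on consistent query answering. arXiv:2608.03477, 2026.
19. J. Hubička, J. Nešetřil. All those Ramsey classes. *Adv. Math.*, 2019.
20. K. Kearnes, P. Marković, R. McKenzie. Optimal strong Mal'cev conditions for omitting type 1 in locally finite varieties. *Algebra Universalis*, 2014.
21. P. Koutris, X. Ouyang, J. Wijsen. Consistent query answering for primary keys on path queries. *PODS*, 2021.
22. P. Koutris, X. Ouyang, J. Wijsen. Consistent query answering for primary keys on rooted tree queries. *PODS*, 2024. arXiv:2310.19642.
23. P. Koutris, J. Wijsen. Consistent query answering for primary keys in Datalog. *Theory Comput. Syst.*, 2021.
24. C. Lutz, F. Wolter. On the relationship between consistent query answering and constraint satisfaction problems. *ICDT*, 2015.
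25. J. Nešetřil, V. Rödl. The partite construction and Ramsey set systems. *Discrete Math.*, 1989.
26. A. Padmanabha, L. Segoufin, C. Sirangelo. A dichotomy in the complexity of consistent query answering for two atom queries with self-join. *PODS*, 2024.
27. M. Siggers. A strong Mal'cev condition for locally finite varieties omitting the unary type. *Algebra Universalis*, 2010.
28. W. Taylor. Varieties obeying homotopy laws. *Canad. J. Math.*, 1977.
29. D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM*, 2020.

## A Missing Proofs in Section 4

*Proof of Proposition 4.1.* For a repair $\mathbf r$ of $\mathbf{db}$, let $K_0$ be the set of constants of $Q$. Obtain $K_{j+1}$ from $K_j$ by adding the elements of all facts of $\mathbf r$ whose key lies within $K_j$. Put $K=K_n$, and let $G$ be the set of facts of $\mathbf r$ with key within $K$. Call $(K,G)$ the *start* of $\mathbf r$.

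The size of a start is bounded by a computable function of $Q$. All starts can be listed in polynomial time, since each results from boundedly many choices of a fact. Given a start, let $\mathbf{db}^-$ be the set of $K$-local facts of $\mathbf{db}$. The repairs with this start are exactly the sets $\mathbf r^-\cup G$ with $\mathbf r^-$ a repair of $\mathbf{db}^-$. Let $B$ be the set of elements of $G$ outside $K$.

Let $\mathcal B(Q)$ contain, up to renamings that fix the constants of $Q$, all bases in which $K$ obeys the bound on starts and $|\Omega|$ is at most the bound on $|G|$ plus the bound on a small witness for a type over $K$. This set is computable, because Definition 4.1 need only be tested for $|\Delta|\le n$.

A *guess* consists of:

- a start $(K,G)$;
- a base $(K,\Omega)$ that is such a renaming of a member of $\mathcal B(Q)$ and shares only elements of $K$ with $\mathbf{db}$;
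- an injection $b\mapsto b'$ on $K\cup B$ that fixes $K$ and carries $G$ to a subset $G'$ of $\Omega$.

For a guess, consider all consistent sets $\Delta$ of at most $n$ facts, over $K\cup B$ and fresh constants, with two properties. Every key in $\Delta$ contains a fresh constant, and $b\mapsto b'$ extends to a homomorphism $\Delta\to\Omega$. Let $\Xi$ be the union of these sets, taking one of each up to renaming of fresh constants and keeping their fresh constants distinct. Then $\Xi$ has bounded size and creates no key violation.

We show that $\mathbf{db}$ has a falsifying repair if and only if $\Omega\cup\mathbf{db}^-\cup\Xi$ has one for some guess. This proves the proposition.

($\Rightarrow$) Let $\mathbf r$ be a falsifying repair with start $(K,G)$. Repeatedly add a consistent $K$-local database, fresh outside $K$, that keeps $Q$ false and enlarges the type over $K$. The process stops at a base $(K,\mathbf r^+)$.

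In a copy of $\mathbf r^+$, keep the copy $G'$ of $G$ and a small witness for the type over $K$. Call the result $\Omega$. It has the same type over $K$ as $\mathbf r^+$, so $(K,\Omega)$ is a base by Lemma 3.2. The repair $\Omega\cup(\mathbf r\setminus G)\cup\Xi$ maps homomorphically to $\mathbf r^+$: undo the copying on $\Omega$, and send each $\Delta$ through $\Omega$, which returns every $b\in B$ to itself. Hence this repair falsifies $Q$.

($\Leftarrow$) Let $\Omega\cup\mathbf r^-\cup\Xi$ be a falsifying repair. Suppose that a disjunct $q$ has a match $\theta$ in $\mathbf r^-\cup G$. Assign levels by Lemma 3.1, with $E$ the set of atoms sent into $G$. Apply the following steps until neither is possible.

- If the key of an atom has no variable, substitute the $\theta$-values of that atom's variables throughout the query, and delete the atom.
- Otherwise, if two distinct atoms have the same relation name and the same key terms, unify them.

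The $j$-th use of the first step deletes a fact of $G$ with all elements in $K_j$. As $j\le n$, that fact also belongs to $\Omega$. In the second step, the two atoms have the same image under $\theta$ and the same level. So the step preserves both the match and the levels.

In the resulting query $q'$, all constants are in $K$, every key contains a variable, and distinct atoms of one relation have distinct keys. If $q'$ is true in $\Omega$, so is $q$.

Let $p_\ell$ be the set of atoms of $q'$ of level at most $\ell$. We prove by induction that $p_\ell$ has a match in $\Omega$ sending each of its variables $y$ of level $\ell+1$ to $\theta(y)'$. Such variables occur in $p_\ell$ only at non-key positions of atoms sent into $G$, so $\theta(y)'$ is defined. The statement is trivial when $p_\ell$ is empty.

For the inductive step, replace the variables of level $\ell$ in $p_{\ell-1}$ by their $\theta$-values, and its other variables by distinct fresh constants. The result is consistent, every key contains a fresh constant, and the inductive hypothesis maps it to $\Omega$. It therefore occurs in $\Xi$.

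Use this occurrence for the variables of level below $\ell$, use $\theta$ at level $\ell$, and use $y\mapsto\theta(y)'$ at level $\ell+1$. This is a match of $p_\ell$ in $\Omega\cup\mathbf r^-\cup\Xi$. It sends into $G'$ those atoms of level $\ell$ that $\theta$ sends into $G$.

In $p_\ell$, replace the key variables of those atoms by their values in $K$. By Definition 4.1, the resulting query is true in $\Omega$. As $\Omega$ is consistent, those atoms must again go to the same facts of $G'$. This completes the induction.

For large $\ell$ we find that $q'$, and hence $q$, is true in $\Omega$, a contradiction. So $\mathbf r^-\cup G$ falsifies $Q$. ∎

## B Missing Proofs in Section 7

*Proof of Lemma 7.3.* Let $c$ be the total number of elements of $D$. Call a morphism $\pi:Y\to X$ *Ramsey* if for every $c$-colouring $\chi$ of the cells of $Y$ there is a $c$-colouring $\chi'$ of the cells of $X$ such that each cell of $X$ has a preimage all of whose faces $y$ satisfy $\chi(y)=\chi'(\pi y)$. Ramsey morphisms are closed under composition and have property 1.

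**One lift.** Let $X$ be any complex, with nonempty cells $x_1,\dots,x_r$. We construct simplicial complexes $P_0,\dots,P_r$ with morphisms to $X$, and call the image of a cell its *label*. Let $P_0$ be a disjoint union of simplices, one mapped onto each cell of $X$.

Given $P=P_{k-1}$, let $E$ be its set of cells labelled $x_k$, and let $F$ be the subcomplex of their faces. A *line* in $E^d$ is obtained by fixing the entries at some coordinates and letting a nonempty set of remaining, *moving* coordinates take a common value. By the Hales–Jewett theorem [17], there is $d$ such that every $c$-colouring of $E^d$ has a monochromatic line.

The power $F^d$ is simplicial. Label its cells of sort $S$ by $x_k|S$. A line with fixed entries $e_j$ embeds $F$ into $F^d$: a cell $y$ of sort $S$ goes to the tuple with $y$ at the moving coordinates and $e_j|S$ at the others.

Form $P_k$ from $F^d$ by adding a copy of $P$ for each line. The vertices of $F$ are placed by the embedding of that line, and the other vertices are new. Cells with the same vertices are identified.

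We check that labels are well defined. A cell with a new vertex belongs to only one copy. For a cell with all vertices in $F^d$, each coordinate projection is a cell of $P$. If all projections lie in $F$, the label is the appropriate face of $x_k$. Otherwise the cell is a copy of some $y\notin F$, and $y$ is its only projection outside $F$, so the label is determined.

Moreover, if the vertices of such a cell lie in one copy of $P$, then the cell is that copy of its projection to a moving coordinate. Hence every copy of $P$ is an induced subcomplex of $P_k$.

Every $c$-colouring of $P_k$ admits a copy of $P_{k-1}$ in which all cells labelled $x_k$ have one colour. Descending from $P_r$, we find a copy of $P_0$ in which colours depend only on labels. So $P_r\to X$ is Ramsey. We call $P_r$ the *lift* of $X$.

**Iteration.** Let $Y_1$ be the lift of $X$, and $Y_{j+1}$ the lift of $Y_j$. In a simplicial complex with a morphism to $X$, call a vertex set *good* if it satisfies the conclusion of property 2 for all typings $\rho$. Every cell is good. By Lemma 4.1(3), a set is good if its image under a morphism over $X$ is good.

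We show that all sets of at most $j$ vertices of $Y_j$ are good. Then $Y=Y_s$ proves the lemma. The case $j=1$ holds because vertices are cells.

Assume the statement for $Y_j$. Let $P_0,\dots,P_r$ be the stages of its lift, with morphisms $\kappa$ to $Y_j$, and let $x_1,\dots,x_r$ now denote the nonempty cells of $Y_j$. We show by induction on $k$ that every set $W$ of at most $j+1$ vertices of $P_k$ is good. In $P_0$, the set $W$ splits into cells of different simplices, and Lemma 4.1(2) applies.

Let $k>0$. Three cases are immediate.

- If $\kappa$ is not injective on $W$, then $|\kappa W|\le j$, so $W$ is good.
- If $W$ lies in one copy of $P_{k-1}$, use the induction on $k$ and the fact that copies are induced.
- If $W$ lies within the vertices of $F^d$, then $\kappa W$ is a face of $x_k$, so $W$ is good.

Otherwise $W$ contains a new vertex of some copy $P'$ and also a vertex outside $P'$. Let $W_1$ be the part of $W$ in $P'$, and let $W_2$ be $W$ without the new vertices of $P'$. Both are proper subsets of $W$, and every cell inside $W$ lies in one of them.

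The sets $\kappa W_1$ and $\kappa W_2$ have at most $j$ vertices, so they are good. Since $\kappa$ is injective on $W$, their intersection is $\kappa(W_1\cap W_2)$, which is a face of $x_k$. For any typing $\rho$, the two resulting maximal types therefore agree on this intersection together with $A$. Combine them by Lemma 4.1(2) and carry the result back along $\kappa$. This shows that $W$ is good. ∎
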